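# Valid and Invalid Losses for Generalized Bayesian Inference in Hierarchical Cox Regression Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Bayesian inference for the Cox model replaces the likelihood by a loss that is free of the baseline hazard. A main reason for doing so is to add frailties, but no theory says which losses remain valid once the number of latent effects grows with the sample size. We prove three results. (i) In any model with independent blocks, a loss that is not the negative log-likelihood of a statistic gives an inconsistent hierarchical posterior for almost every mixing distribution. Under censoring, this excludes every informative baseline-free loss on blocks of fixed size. (ii) The full partial likelihood escapes this obstruction. For weakly dependent frailties, with no assumption of normality or of clusters, its posterior contracts at the parametric rate. It satisfies a Bernstein–von Mises theorem with the semiparametrically efficient covariance whenever the full likelihood is locally asymptotically normal. We verify the conditions for shared frailties and for correlated Gaussian frailties, including spatial and crossed designs. (iii) Composite partial likelihoods of every order are inconsistent in a Gaussian frailty model for all learning rates simultaneously. The partial likelihood itself fails at each learning rate other than one.

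## 1 Introduction

Time-to-event data are often grouped by family, hospital or location. The Cox model (Cox, 1972) accommodates such structure through random effects, called frailties. A convenient Bayesian analysis multiplies the frailty distribution by the partial likelihood (Cox, 1975), so that the baseline hazard needs no prior (Gustafson, 1997; Sargent, 1998; Ohigashi et al., 2026).

This practice is now usually justified by the general Bayesian framework of Bissiri et al. (2016), in which any loss, multiplied by a learning rate, may replace the negative log-likelihood. Tamano and Tomo (2025) used this freedom to construct the sampler GS4Cox. They replaced the partial likelihood by a pairwise composite version that admits Gaussian Gibbs updates. They then removed the effect of the learning rate by an affine calibration. Hierarchical data are among their motivations, while their theory concerns a fixed number of regression coefficients.

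With a fixed number of parameters, a loss only has to have the right minimizer, because the posterior spread can be corrected afterwards. Frailties change the problem. Each is informed by a few subjects, so its posterior never concentrates. The whole shape of the loss then determines where the population parameters are estimated. Two questions follow. Can the composite partial likelihood, suitably scaled, be used in hierarchical models? Is the partial likelihood itself valid there?

In this study, we answer the first question negatively and the second positively. We begin by characterizing the losses that are consistent for independent blocks. The characterization shows that under censoring no baseline-free loss, including the partial likelihood, is exactly valid at any fixed sample size. Our main theorem shows that the partial likelihood posterior is nevertheless asymptotically valid and fully efficient, with no sandwich correction. Finally, we show that this property is lost by composite and tempered versions of the partial likelihood.

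Section 2 reviews the model and earlier work. Section 3 states the results, and Section 4 applies the main theorem to specific frailty models. Section 5 discusses implications and limitations. All proofs are in the appendices.

## 2 Related Work

### 2.1 Cox Regression Models with Frailties

Let $\zeta=(\zeta_1,\dots,\zeta_n)$ be a random vector of log relative hazards with law $G_\theta$, where $\theta\in\Theta\subset\mathbb R^d$. Put $w_i=e^{\zeta_i}$. Typically $\zeta_i=X_i^\top\beta+b_i$ and $\theta=(\beta,\gamma)$, where $\gamma$ indexes the joint law of the frailties $b_i$.

Given $\zeta$, the event times $T_i^*$ are independent with hazards $h_0(t)w_i$. The baseline hazard $h_0$ is unknown, positive and integrable on $[0,\tau]$. We condition on the covariates and on the censoring times $C_i\in(0,\tau]$, and treat both as fixed. The data are $\mathcal D=\{(T_i,\delta_i)\}_{i=1}^n$, where $T_i=\min(T_i^*,C_i)$ and $\delta_i=1\{T_i^*\le C_i\}$. With $R(t)=\{j:T_j\ge t\}$, the partial likelihood and its integrated version are

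$$
L_{\rm PL}(\zeta)=\prod_{i=1}^n\Big\{\frac{w_i}{\sum_{j\in R(T_i)}w_j}\Big\}^{\delta_i},\qquad
L_{\rm IPL}(\theta)=\int L_{\rm PL}(\zeta)\,G_\theta(d\zeta).
$$

### 2.2 General Bayesian Framework in Hierarchical Models

A loss $\mathcal L$, a learning rate $\eta>0$ and a prior $\pi$ give the marginal generalized posterior

$$
\pi^*(\theta\mid\mathcal D)\propto\pi(\theta)\int\exp\{-\eta\mathcal L(\zeta)\}\,G_\theta(d\zeta). \tag{1}
$$

For $\mathcal L=-\log L_{\rm PL}$ and $\eta=1$, this is proportional to $\pi L_{\rm IPL}$. We call it the *partial likelihood posterior*.

Sugasawa (2026) proposes learning rate calibration for hierarchical generalized posteriors. Ohigashi et al. (2026) remark that GS4Cox would be difficult to extend to frailties. Monahan and Boos (1992) assess substitute likelihoods by their coverage under all priors, and McAlinn and Takanashi (2026) give a decision-theoretic account of when a loss-based update is Bayesian. In the label shift problem, Garg et al. (2020) show that a calibrated classifier gives consistent mixture weights. Theorem 3.1 below contains a converse to that principle.

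### 2.3 Asymptotic Theory

Without frailties, the partial likelihood is a limit of marginal likelihoods under gamma process priors (Kalbfleisch, 1978; Sinha et al., 2003). Kim (2006) and Castillo (2012) prove Bernstein–von Mises theorems under nonparametric priors on the baseline hazard.

With frailties, the nonparametric maximum likelihood estimator is well understood for independent subjects or clusters (Murphy, 1995; Parner, 1998; Kosorok et al., 2004; Zeng and Lin, 2010). The integrated partial likelihood underlies the methods of Ripatti and Palmgren (2000) and Oodally et al. (2019). The latter authors note that it is not a likelihood, and they examine consistency by simulation.

Without censoring, $L_{\rm IPL}$ is the probability of the ranks. The closest efficiency result is the local asymptotic normality of ranks in transformation models for independent subjects (Bickel and Ritov, 1997; see also Hoff and Basu, 2026). We know of no Bernstein–von Mises theorem for $L_{\rm IPL}$ with censored data, even for a shared frailty.

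## 3 Main Results

### 3.1 Losses on Blocks of Fixed Size

Let $\mathcal D_1,\mathcal D_2,\dots$ be independent blocks of data of any kind. Each block has a latent value in $\{z_1,\dots,z_r\}$, drawn with unknown probabilities $\alpha$, and has law $P_j$ given $z_j$. Let $\ell(z_j,\mathcal D_c)$ be any finite measurable loss. Let $x(\mathcal D_c)$ be the probability vector proportional to $(e^{-\eta\ell(z_j,\mathcal D_c)})_{j\le r}$. Then (1) is proportional to $\pi(\alpha)\prod_c\alpha^\top x(\mathcal D_c)$. We take $\pi$ continuous and positive.

Call $\eta\ell$ *exact* if $x$ is the likelihood of the statistic $x(\mathcal D_c)$, that is,

$$
P_j(x\in dv)=v_j\,\nu(dv)\quad(j\le r),\qquad \nu:=\sum_kP_k(x\in\cdot).
$$

**Theorem 3.1 (Characterization of consistent losses).** *If $\eta\ell$ is exact, the generalized posterior is the ordinary posterior given the statistics $x(\mathcal D_c)$. Otherwise, almost every true value $\alpha_0$ has a neighborhood whose generalized posterior probability tends to zero exponentially fast, almost surely.*

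Theorem 3.1 shows that a loss may discard part of the data, but it must model the remaining part correctly. In the Cox model with censoring, no informative loss can do so for all baseline hazards.

**Corollary 3.2 (No exact baseline-free loss under censoring).** *Let a block consist of $k$ subjects from the Cox model with fixed censoring times. Suppose that two of the latent values in $\mathbb R^k$ differ by $c(1,\dots,1)$ with $c>0$. If $\eta\ell$ is exact under the baseline hazard $th_0$ for every $t>0$, then almost surely $\ell(z_j,\mathcal D_c)$ does not depend on $j$.*

In particular, the partial likelihood stratified into blocks of fixed size is not valid in general when frailties are present. See Section B.2 for both proofs.

### 3.2 The Partial Likelihood Posterior

The regularity conditions are listed in Section B.1. Conditions (RC1)–(RC3) require moments, weak dependence, and marginals that are smooth in $\theta$. Condition (RC4) requires that $\theta$ be identified by survival probabilities of small sets of subjects.

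Condition (RC5) is local asymptotic normality of the full likelihood of $\mathcal D$ in parametric submodels, the usual hypothesis under which an efficiency bound is defined. It determines the efficient information $I$ and the efficient score $\Delta_n\Rightarrow\mathcal N(0,I)$. By the convolution theorem, no regular estimator of $\theta$ has asymptotic covariance smaller than $I^{-1}$ (van der Vaart, 1998, Chapters 8 and 25).

**Theorem 3.3 (Bernstein–von Mises theorem for the partial likelihood with frailties).** *Assume (RC1)–(RC4), and let $\pi^*$ be the partial likelihood posterior.*

*(i) Suppose that, for every $a\in\mathbb R^d$, the laws of $\mathcal D$ under $\theta_0$ are contiguous to those under $\theta_0+a/\sqrt n$. Then $\pi^*(|\theta-\theta_0|>L_n/\sqrt n\mid\mathcal D)\to0$ in probability for every $L_n\to\infty$.*

*(ii) Under (RC5), $I$ is positive definite, and for every $a$,*

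$$
\log\frac{L_{\rm IPL}(\theta_0+a/\sqrt n)}{L_{\rm IPL}(\theta_0)}=a^\top\Delta_n-\tfrac12a^\top Ia+o_P(1). \tag{2}
$$

*Moreover, the posterior density $\pi_n$ of $\sqrt n(\theta-\theta_0)$ satisfies*

$$
\int(1+|a|^2)\,\big|\pi_n(a)-\mathcal N(a\mid I^{-1}\Delta_n,I^{-1})\big|\,da\overset{P}{\longrightarrow}0 .
$$

Theorem 3.3 shows that the posterior mean is semiparametrically efficient, for regression and frailty parameters alike. It also shows that equal-tailed credible intervals have asymptotically correct frequentist coverage. No smoothness of $h_0$ is needed.

**Remark 3.1 (Why the obstruction disappears).** The function $L_{\rm IPL}$ is the exact likelihood of a surrogate model in which the total event rate is prescribed and the frailties only decide who fails. For large risk sets, the surrogate is contiguous to the true model. Its density with respect to the true model depends on the frailties only through the score for the baseline hazard. The conditional law of that score, given the data, is asymptotically constant along a least favorable path. These three facts give (2). See Sections B.3–B.6 for the proof.

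### 3.3 Composite and Tempered Partial Likelihoods

For $k\ge2$, let $\mathcal L_k$ be the sum, over all subsets of $k$ subjects, of the negative log partial likelihood of the subset. The loss $\mathcal L_2$ is that of Tamano and Tomo (2025).

Consider $n/2$ pairs of twins in two groups of equal size, with $h_0=1$ and no covariates. Each pair in group $l\in\{1,2\}$ shares an $\mathcal N(0,\gamma_l^2)$ frailty and is censored at time $l$. The true value is $\gamma=(\epsilon,\epsilon)$, and the prior is uniform on $[\epsilon/2,2\epsilon]^2$. Let $\mathcal U=[0.9\epsilon,1.1\epsilon]^2$. By Section 4 and Theorem 3.3, the partial likelihood posterior probability of $\mathcal U$ tends to one.

**Theorem 3.4 (Inconsistency of composite and tempered losses).**

*(i) Fix $k\ge2$. For all sufficiently small $\epsilon>0$, with probability tending to one, the posterior (1) with loss $\mathcal L_k$ satisfies*

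$$
\sup_{\eta>0}\pi^*(\mathcal U\mid\mathcal D)\le1/3 .
$$

*(ii) Fix $\eta\ne1$. For all sufficiently small $\epsilon>0$, with probability tending to one, the posterior (1) with loss $-\log L_{\rm PL}$ satisfies $\pi^*(\mathcal U\mid\mathcal D)\le1/3$.*

The supremum in (i) covers every rule for choosing the learning rate, including rules that use the data or the true parameter. See Section B.7 for the proof.

## 4 Application to Frailty Models

Let $\zeta_i=X_i^\top\beta+b_i$ with bounded covariates. We consider two classes of models.

**(S) Shared frailties.** Clusters have bounded size. Their frailties are independent with a positive density $p_\gamma$, and $\gamma\mapsto\sqrt{p_\gamma}$ is continuously differentiable in $L^2$. The moments $E|b_i|$ and $Ee^{kb_i}$, for each $k\ge1$, are bounded in $\gamma$. Gamma and log-normal frailties are examples.

**(G) Correlated Gaussian frailties.** Here $b=Z_\gamma U$, where $U$ is standard normal in $\mathbb R^q$ and $q=O(n)$. The matrix $Z_\gamma$ and its first two derivatives in $\gamma$ have absolute row and column sums bounded by a constant $K$. Examples are nested and crossed factors with boundedly many subjects per level, spatial moving averages, and stable autoregressions on networks. The sample need not split into independent parts.

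**Proposition 4.1 (Regularity).** *In models (S) and (G), the conditions on $G_\theta$ in (RC1)–(RC3) hold. Every subsequence has a further subsequence along which (RC5) holds.*

Subsequences are needed only because we do not assume that the design converges. The conclusions on consistency and coverage hold along the whole sequence.

**Proposition 4.2 (Identifiability).** *Let $\gamma$ range over a compact subset of $(0,\infty)$, and let $c,t_*>0$. Suppose there are disjoint pairs $\{i,j\}$ with $C_i,C_j\ge t_*$ such that the vectors $(1,X_i^\top)^\top$ of their members have a Gram matrix with smallest eigenvalue at least $cn$. Suppose also that one of the following holds:*

- *the model is (S), and each pair shares a gamma frailty with mean one and variance $\gamma$;*
- *the model is (G) with $Z_\gamma=\gamma Z$, and $|(ZZ^\top)_{ij}|\ge c$ for each pair.*

*Then (RC4) holds.*

Applied to each group separately, the same proof gives (RC4) in the twin model. See Sections B.8 and B.9 for the proofs.

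## 5 Discussion

We have shown that the freedom to choose a loss largely disappears in hierarchical Cox models. The partial likelihood at learning rate one gives calibrated and efficient inference. Its stratified, composite and tempered versions can be inconsistent. This does not conflict with the fixed-dimensional results of Tamano and Tomo (2025). It indicates that a hierarchical extension of their sampler should target the partial likelihood itself.

Our negative results concern the posterior (1) for these three classes of losses. They do not exclude separate bias corrections, and they do not classify all losses that depend on the whole sample.

The positive result assumes bounded follow-up, continuous event times and a finite-dimensional $\theta$. Outside models (S) and (G), condition (RC5) must be checked separately. Clusters of growing size and frailties without moments are not covered.

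## A Data-Generating Process and Notation

The partial likelihood is invariant under increasing changes of time, so we take $h_0=1$. Then $T_i=\min(E_i/w_i,C_i)$, where the $E_i$ are independent standard exponential variables, independent of $\zeta$. Put

$$
Y_i(t)=1\{T_i\ge t\},\qquad N_i(t)=\delta_i1\{T_i\le t\},\qquad M_i(t)=N_i(t)-\int_0^tY_iw_i\,du .
$$

The filtration contains $\zeta$ at time zero.

Let $P_{\theta,h}$ be the law of $(\zeta,\mathcal D)$ under the baseline hazard $e^{h/\sqrt n}$. Write $P_\theta=P_{\theta,0}$, $P_0=P_{\theta_0}$ and $\theta_n=\theta_0+a/\sqrt n$. Define

$$
S(t)=\frac1n\sum_iY_i(t)w_i,\qquad s(t)=E_0S(t),\qquad g=\sqrt n\,(S/s-1).
$$

Under (RC1), $s$ is nonincreasing and bounded away from zero and infinity. Let $\langle\varphi,\psi\rangle=\int_0^\tau\varphi\psi s\,dt$, with norm $\|\cdot\|$. Define, path by path,

$$
M(\varphi)=n^{-1/2}\sum_i\int\varphi\,dM_i,\qquad W(\varphi)=n^{-1/2}\sum_i\int\varphi\,dN_i-\sqrt n\int\varphi s\,dt .
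$$

The functional $W$ depends only on $\mathcal D$, and $W(\varphi)=M(\varphi)+\langle g,\varphi\rangle$.

Let $\mathcal H_m$ be the space of functions that are constant on each of $2^m$ equal subintervals of $[0,\tau]$. Let $\mathsf P_m$ be the orthogonal projection onto it. For a linear functional $M$, put $\|M\|_m^2=\sum_lM(\phi_l)^2$, where $(\phi_l)$ is an orthonormal basis of $\mathcal H_m$.

We write $P'\triangleleft P$ if $P'$ is contiguous to $P$. For equivalent laws, this means that $dP'/dP$ is uniformly integrable under $P$. The constants $c,C>0$ do not depend on $n$ or $m$.

## B Omitted Proofs

### B.1 Regularity Conditions

Call a family $\mathcal A$ of sets of subjects *sparse* if each set has at most $K$ elements and each subject lies in at most $K$ sets. A $C^1$ function $f$ of $\zeta_A$ has *size* $\sigma$ and *degree* $k$ if $|f|+|\nabla f|\le\sigma\prod_{i\in A}(1+w_i)^k$. All constants below are uniform in $n$, $i$ and $\theta$.

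**(RC1)** The set $\Theta$ is compact and convex, with $\theta_0$ in its interior. The prior density is bounded, and is continuous and positive at $\theta_0$. At least $n/K$ of the $C_i$ equal $\tau$. Also $E_\theta|\zeta_i|\le K$ and $E_\theta w_i^k\le K_k$ for every $k\ge1$.

**(RC2)** If $\mathcal A$ is sparse and $f_A$ has size $\sigma_A$ and degree $k$, then for every $r\ge2$,

$$
\Big\|\sum_{A\in\mathcal A}(f_A-E_\theta f_A)\Big\|_{L^r(G_\theta)}\le K_{k,r}\Big(\sum_A\sigma_A^2\Big)^{1/2}.
$$

**(RC3)** If $|A|\le K$ and $f$ has size $\sigma$ and degree $k$, then $|E_\theta f-E_{\theta'}f|\le K_k\sigma|\theta-\theta'|$.

**(RC4)** Put $m_A(\theta,\lambda)=E_\theta\exp(-\lambda\sum_{i\in A}w_i)$. There are $t_*\in(0,\tau]$ and a sparse family $\mathcal A$ of subsets of $\mathcal J=\{i:C_i\ge t_*\}$ such that

$$
\inf_{\lambda>0}\frac1n\sum_{A\in\mathcal A}\{m_A(\theta,\lambda)-m_A(\theta_0,t_*)\}^2\ge|\theta-\theta_0|^2/K\qquad(\theta\in\Theta).
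$$

**(RC5)** For $a\in\mathbb R^d$ and $h\in\bigcup_m\mathcal H_m$, the log-likelihood ratio of $\mathcal D$ under $P_{\theta_n,h}$ against $P_0$ equals

$$
\mathsf Z_n(a,h)-\tfrac12\mathcal I(a,h)+o_{P_0}(1).
$$

Here $\mathsf Z_n$ is linear, $\mathcal I$ is a quadratic form, and $\mathsf Z_n(a,h)\Rightarrow\mathcal N(0,\mathcal I(a,h))$.

Let $h_m=h_m(a)$ minimize $\mathcal I(a,\cdot)$ on $\mathcal H_m$. It is unique by Step 2 of Section B.6. We set

$$
a^\top Ia=\lim_m\mathcal I(a,h_m),\qquad a^\top\Delta_n=\mathsf Z_n(a,h_{m_n}),
$$

where $m_n\to\infty$ sufficiently slowly. For $m<m'$, Pythagoras' theorem gives $\mathcal I(0,h_m-h_{m'})=\mathcal I(a,h_m)-\mathcal I(a,h_{m'})$. Hence any two sufficiently slow sequences give the same $\Delta_n$ up to $o_P(1)$.

### B.2 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* If the loss is exact, $x(\mathcal D_c)$ has density $\alpha^\top v$ with respect to $\nu$. This proves the first assertion.

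In general, put $\Psi(\alpha)=E_{\alpha_0}\log\alpha^\top x$. On compact subsets of the open simplex, $\log\alpha^\top x$ is bounded and Lipschitz in $\alpha$, uniformly in $x$. The strong law therefore holds uniformly there. If $\alpha_0$ is not stationary for $\Psi$, some interior point has a larger value of $\Psi$. Comparing small balls around the two points gives the asserted exponential decay.

Write $P_k$ also for the law of $x$. The point $\alpha_0=\alpha$ is stationary exactly when

$$
\sum_k\alpha_k\int\frac{v_j}{\alpha^\top v}\,P_k(dv)=1\qquad(j\le r).
$$

The left side is real analytic and homogeneous of degree zero on $(0,\infty)^r$. If these equations hold on a subset of the simplex of positive measure, they hold on all of $(0,\infty)^r$. Differentiating in $\alpha_k$ then gives

$$
\int\frac{v_j}{\alpha^\top v}\,P_k(dv)=\sum_l\alpha_l\int\frac{v_jv_k}{(\alpha^\top v)^2}\,P_l(dv).
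$$

The right side is symmetric in $j$ and $k$. So the signed measure $v_jP_k-v_kP_j$ integrates $1/\alpha^\top v$ to zero for every $\alpha$.

Take $\alpha=\mathbf 1-u$ and expand $1/(1-u^\top v)$ in powers of $u$. All moments of this compactly supported measure vanish, so $v_jP_k=v_kP_j$. Summing over $k$ gives $P_j=v_j\nu$, and the loss is exact. ∎

*Proof of Corollary 3.2.* Let $x^0$ be the value of $x$ when no event occurs. Exactness gives $P_j(x=x^0)=x_j^0\,\nu\{x^0\}$. As $t\to0$, the left side tends to one for every $j$. Hence $x^0$ is the uniform vector.

It follows that $p(t):=P_j(x\ne x^0)$ does not depend on $j$. Adding $c$ to all log relative hazards has the same effect as replacing $t$ by $e^ct$. Thus $p(t)=p(e^{-c}t)=p(e^{-2c}t)=\cdots$, and this sequence tends to zero. So $x=x^0$ almost surely. ∎

### B.3 The Surrogate Model

Let $Q_\theta$ be the law of $(\zeta,\mathcal D)$ under which $\zeta\sim G_\theta$ and $N_i$ has intensity $Y_iw_i\,s/S$. The intensity is zero when the risk set is empty. Otherwise the total intensity is $ns(t)$, whatever the value of $\zeta$.

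The density of $\mathcal D$ under $Q_\theta$ is therefore $L_{\rm IPL}(\theta)$ times a factor free of $\theta$. Writing $Q_0=Q_{\theta_0}$, we have

$$
\Lambda_n(a):=\frac{L_{\rm IPL}(\theta_n)}{L_{\rm IPL}(\theta_0)}=\frac{dQ_{\theta_n}}{dQ_0}(\mathcal D). \tag{B.1}
$$

We realize $Q_\theta$ by letting subject $i$ fail when $H(t)w_i$ reaches $E_i$. Here $H(0)=0$ and $H'=s/S$, and $H=\infty$ once the risk set is empty.

Put

$$
\hat S(t,\lambda)=\frac1n\sum_iw_i1\{C_i\ge t,\ E_i\ge\lambda w_i\},\qquad s(t,\lambda)=E_0\hat S(t,\lambda).
$$

Then $S(t)=\hat S(t,t)$ under $P_\theta$, and $S(t)=\hat S(t,H(t))$ under $Q_\theta$. The function $s(t,\lambda)$ is uniformly Lipschitz in $\lambda$, and $s(t,t)=s(t)$.

Apply the Marcinkiewicz–Zygmund inequality conditionally on $\zeta$, and apply (RC2) and (RC3) to the conditional mean. For $\zeta\sim G_{\theta_n}$ this gives

$$
\sup_{t\le\tau,\ \lambda\le\tau+1}\|\hat S(t,\lambda)-s(t,\lambda)\|_{L^r}\le C_rn^{-1/2}. \tag{B.2}
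$$

**Lemma B.1 (Contiguity).** *For each $a$, the laws $Q_{\theta_n}$ and $P_{\theta_n}$ are mutually contiguous. So are $P_{\theta_n,h}$ and $P_{\theta_n}$, for any sequence $h=h_n$ with $\|h\|=O(1)$ and $\|h\|_\infty=o(\sqrt n)$.*

*Proof.* We use a standard criterion. Let $P$ and $P'$ have the same law of $\zeta$, and intensities $\lambda_i$ and $\lambda_i'$ with the same zeros. Put $\chi_t=\sum_i\int_0^t(\lambda_i'-\lambda_i)^2/\lambda_i$.

If $\Xi_t$ is the likelihood ratio process, then $\Xi_t^2e^{-\chi_t}$ is a nonnegative local martingale under $P$. Stopping when $\chi$ reaches $L$ gives

$$
P'(B)\le P'(\chi_\tau\ge L)+e^{L/2}P(B)^{1/2}
$$

for every event $B$. Thus $P'\triangleleft P$ whenever $\chi_\tau$ is tight under $P'$.

For the second assertion, $\chi_\tau\le C\|h\|^2n^{-1}\sum_iw_i$ in both directions. For $P_{\theta_n}\triangleleft Q_{\theta_n}$, we have $\chi_\tau\le\|g\|^2$, which is tight by (B.2).

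It remains to show that $n\int(S-s)^2/S\,dt$ is tight under $Q_{\theta_n}$. Let $b(t)=Le^{Bt}/\sqrt n$ and $\lambda^\pm(t)=(t\pm b(t))_+$. Put

$$
\varepsilon(t)=\max_\pm\big|\hat S(t,\lambda^\pm(t))-s(t,\lambda^\pm(t))\big| .
$$

With probability tending to one, $\hat S(\tau,\tau+1)\ge c$. On this event, as long as $|H(t)-t|\le b(t)$, monotonicity of $\hat S$ gives

$$
S\ge c,\qquad |S-s|\le\varepsilon+Cb,\qquad |H'-1|\le C_1(\varepsilon+b).
$$

Choose $B=2C_1$. Up to the first exit time, $|H(t)-t|\le C_1\int_0^\tau\varepsilon+b(t)/2$. No exit occurs if $C_1\int_0^\tau\varepsilon<L/(2\sqrt n)$, and by (B.2) this has probability at least $1-C/L$. In that case the integral is at most $Cn\int(\varepsilon^2+b^2)$, which is tight. ∎

### B.4 Expansion of the Surrogate Density

**Lemma B.2 (Dependence on the frailties through the baseline score).** *There are statistics $\kappa_{n,m}(\mathcal D)$, free of $a$ and tight under $P_0$ for each $m$, such that*

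$$
\log\frac{dQ_{\theta_n}}{dP_{\theta_n}}=\kappa_{n,m}+\tfrac12\|M\|_m^2+\rho_{n,m},
$$

*where $\lim_m\limsup_nP_{\theta_n}(|\rho_{n,m}|>\varepsilon)=0$ for every $\varepsilon>0$.*

*Proof.* We work under $P_{\theta_n}$. With probability tending to one, $S(\tau)\ge c$. On this event, with $x=g/\sqrt n$, the log density equals

$$
-\sqrt n\,M(\log(1+x))-n\int\{(1+x)\log(1+x)-x\}\,s\,dt .
$$

By Taylor's formula, (B.2) and Lenglart's inequality, this is $-M(g)-\frac12\|g\|^2+o_P(1)$.

Put $r=g-\mathsf P_mg$. Since $\langle g,\phi_l\rangle=W(\phi_l)-M(\phi_l)$, we have

$$
-M(g)-\tfrac12\|g\|^2=\tfrac12\|M\|_m^2-\tfrac12\|W\|_m^2-M(r)-\tfrac12\|r\|^2. \tag{B.3}
$$

We show that $\|r\|$ is small and that $M(r)$ is nearly deterministic.

The functions $e_t=1_{[0,t]}/s$ have uniformly bounded supremum and total variation. Hence $r_t:=e_t-\mathsf P_me_t$ satisfies $\|r_t\|_\infty\le C$ and $\|r_t\|^2\le C2^{-m}$. Because $\mathsf P_m1=1$,

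$$
r=n^{-1/2}\sum_iw_ir_{T_i}=\bar r+n^{-1/2}\sum_j\xi_j,
$$

where $\bar r=E[r\mid\zeta]$ and $\xi_j=w_jr_{T_j}-E[w_jr_{T_j}\mid\zeta]$. Given $\zeta$, the $\xi_j$ are independent and centered, with $\|\xi_j\|^2\le Cw_j^22^{-m}$.

Fix $u\in[0,\tau]$. Given $\zeta$, the time $T_i$ has density $w_ie^{-w_it}$ on $(0,C_i)$ and an atom at $C_i$. So $E[w_ir_{T_i}(u)\mid\zeta]$ is a function of $\zeta_i$ of degree $3$ and size

$$
\sigma_i(u)=C\Big\{\int_0^\tau|r_t(u)|\,dt+|r_{C_i}(u)|\Big\},\qquad\text{with }\int\sigma_i^2\,du\le C2^{-m}.
$$

Also $E_0\bar r(u)=0$. Conditions (RC2) and (RC3) give $E\bar r(u)^2\le Cn^{-1}\sum_i\sigma_i(u)^2$. Hence $E\|\bar r\|^2$ and $E\|r\|^2$ are at most $C2^{-m}$.

Now decompose

$$
M(r)=M(\bar r)+\frac1n\sum_{i\ne j}\int\xi_j\,dM_i+\frac1n\sum_i\int\xi_i\,dM_i .
$$

Given $\zeta$, the first term has second moment at most $C\|\bar r\|^2n^{-1}\sum_iw_i$.

Given $\zeta$, each summand of the second term is a function of $(E_i,E_j)$ that is centered in each argument. The second moment of this term is therefore at most $Cn^{-2}\sum_{i\ne j}E[w_i\|\xi_j\|^2]\le C2^{-m}$.

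The summands of the third term are conditionally independent and bounded by $C(1+w_i)^2$. Their conditional means have bounded size and degree. By (RC2) and (RC3), this term equals its $P_0$-expectation $c_{n,m}=O(1)$ up to $o_P(1)$.

The lemma follows from (B.3) with $\kappa_{n,m}=-\frac12\|W\|_m^2-c_{n,m}$. ∎

### B.5 Tests

**Lemma B.3 (Separation from the surrogate alternatives).** *Let $\theta_1\in\Theta$ and $r=\sqrt n|\theta_1-\theta_0|\ge1$. There is a test $\varphi(\mathcal D)$ such that, for every $k$,*

$$
P_0\varphi\le C_kr^{-k},\qquad Q_\theta(1-\varphi)\le C_kr^{-k}\quad\text{whenever }|\theta-\theta_1|\le\sqrt{d/n}.
$$

*Proof.* Let $\lambda(\theta)$ solve $\sum_{i\in\mathcal J}m_{\{i\}}(\theta,\lambda)=\sum_{i\in\mathcal J}m_{\{i\}}(\theta_0,t_*)$. The bound on $E_\theta|\zeta_i|$ keeps $\lambda(\theta)$ in a fixed compact subset of $(0,\infty)$. On this set the left side has derivative at most $-cn$ in $\lambda$. By (RC3), $\lambda(\theta)$ and $\mu_A(\theta):=m_A(\theta,\lambda(\theta))$ are uniformly Lipschitz.

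Thus the weights $\omega_A=\{\mu_A(\theta_1)-\mu_A(\theta_0)\}/|\theta_1-\theta_0|$ are bounded. Define

$$
D_0=n^{-1/2}\sum_{i\in\mathcal J}\{Y_i(t_*)-\mu_{\{i\}}(\theta_0)\},\qquad
D_1=n^{-1/2}\sum_{A\in\mathcal A}\omega_A\Big\{\prod_{i\in A}Y_i(t_*)-\mu_A(\theta_0)\Big\}.
$$

Reject when $|D_0|+|D_1|>\varepsilon r$, for a small constant $\varepsilon$.

Define $D_0',D_1'$ in the same way, with $Y_i'=1\{E_i\ge\lambda(\theta)w_i\}$ in place of $Y_i(t_*)$. When $\zeta\sim G_\theta$, both have bounded central moments of every order. This follows from (RC2) and the conditional Marcinkiewicz–Zygmund inequality, after splitting $\mathcal A$ into boundedly many families of disjoint sets. Under $P_0$ the primed and unprimed statistics coincide and are centered, which gives the first bound.

Under $Q_\theta$, we have $ED_0'=0$, and $ED_1'\ge r/K-C$ by (RC4). The sets $\{i\in\mathcal J:Y_i(t_*)=1\}$ and $\{i\in\mathcal J:Y_i'=1\}$ are both obtained by thresholding $E_i/w_i$, so they are nested. Therefore

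$$
\sum_{i\in\mathcal J}|Y_i(t_*)-Y_i'|=\sqrt n\,|D_0-D_0'|,\qquad |D_1-D_1'|\le C(|D_0|+|D_0'|).
$$

On acceptance, $D_1'\le C(\varepsilon r+|D_0'|)$. For small $\varepsilon$ and large $r$, this forces $|D_0'|>\varepsilon r$ or $|D_1'-ED_1'|>\varepsilon r$. Markov's inequality gives the second bound. ∎

### B.6 Proof of Theorem 3.3

The use of a least favorable shift follows a familiar strategy (Bickel and Kleijn, 2012; Castillo, 2012). Here it is applied to the surrogate density, in place of a prior on the baseline hazard.

*Step 1: Tails and part (i).* Cover $\sqrt n(\Theta-\theta_0)$ by unit cubes, and use Lemma B.3 with $k>d+2$ on each cube that meets $\{|a|>L_n\}$. The $P_0$-probability that any of these tests rejects tends to zero.

By (B.1), the $Q_0$-expectation of $\int_{|a|>L_n}(1+|a|^2)\Lambda_n(a)\,da$ on the event that none rejects also tends to zero. Since $P_0\triangleleft Q_0$,

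$$
\int_{|a|>L_n}(1+|a|^2)\Lambda_n(a)\,da\overset{P_0}{\longrightarrow}0 . \tag{B.4}
$$

Under the hypothesis of (i), the laws of $\mathcal D$ satisfy $Q_0\triangleleft P_0\triangleleft P_{\theta_n}\triangleleft Q_{\theta_n}$. So $1/\Lambda_n(a)$ is tight for each $a$.

If the average of $\Lambda_n$ over the unit ball is below $\varepsilon/2$, then $\Lambda_n<\varepsilon$ on at least half of the ball. By Markov's inequality and Fatou's lemma, the average is therefore bounded away from zero in probability. Together with (B.4), this proves (i).

From now on we assume (RC5). By Helly's theorem and a subsequence argument, we may assume that $s$ converges pointwise.

*Step 2: The directions $h_m$ are bounded.* For $h\in\mathcal H_m$, put

$$
\varphi(t)=s(t)h(t)-s_2(t)\int_0^th,\qquad s_2(t)=\frac1n\sum_iE_0Y_i(t)w_i^2 .
$$

Gronwall's inequality gives $\|h\|\le C\|\varphi\|$.

The statistic $W(\varphi)$ has mean zero under $P_0$. Differentiating the mean event rate in the baseline hazard shows that its mean under $P_{\theta_0,h}$ is $\int\varphi^2dt+o(1)$. By conditional independence and (RC2), its variance under both laws is at most $C\int\varphi^2dt$ for large $n$.

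If $\|h\|$ exceeds a sufficiently large constant, Chebyshev's inequality puts the two laws of $\mathcal D$ at total variation distance at least $1/2$. By (RC5), this forces $\mathcal I(0,h)\ge1$. By homogeneity, $\mathcal I(0,h)\ge c\|h\|^2$. Since $\mathcal I(0,h_m)\le\mathcal I(a,0)$, we obtain $\sup_m\|h_m\|<\infty$.

*Step 3: The conditional law of the baseline score.* Fix $a$ and $m$. For $h\in\mathcal H_m$, direct expansion gives

$$
\log\frac{dP_{\theta_n,h}}{dP_{\theta_n}}=M(h)-\tfrac12\|h\|^2+o_P(1). \tag{B.5}
$$

Put $P'=P_{\theta_n,h_m}$ and $M'(h)=M(h)-\langle h_m,h\rangle$. Let $\mu_n'$ be the conditional law under $P'$, given $\mathcal D$, of the restriction of $M'$ to $\mathcal H_m$.

By (B.5) and Lemma B.1, the ratio $dP_{\theta_n,h_m+h}/dP'$ is uniformly integrable and equals

$$
\exp\{M'(h)-\tfrac12\|h\|^2+o_P(1)\}.
$$

Its conditional expectation is the likelihood ratio of $\mathcal D$. Because $h_m$ is a minimizer, $\mathcal I(a,h_m+h)=\mathcal I(a,h_m)+\mathcal I(0,h)$. So by (RC5) this conditional expectation equals

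$$
\exp\{\mathsf Z_n(0,h)-\tfrac12\mathcal I(0,h)+o_P(1)\}.
$$

The pairs $(\mathsf Z_n(0,\cdot),\mu_n')$ are tight. Let $(\mathsf Z,\mu)$ be a limit in distribution. Truncation and uniform integrability give, almost surely for all $h$ in a countable dense set,

$$
\int e^{x(h)}\mu(dx)=\exp\{\mathsf Z(h)+\tfrac12\|h\|^2-\tfrac12\mathcal I(0,h)\}.
$$

Thus $\mu$ is the Gaussian law with mean $\mathsf Z$ and covariance form $\|h\|^2-\mathcal I(0,h)$. This description does not involve $a$.

Let $\mu_n^0$ be the corresponding law for $a=0$. The laws of $\mathcal D$ under $P'$ and $P_0$ are mutually contiguous. Hence the bounded Lipschitz distance between $\mu_n'$ and $\mu_n^0$ tends to zero in probability.

Let $\psi_L(x)=\min\{\exp(\kappa_{n,m}+\frac12\|x\|_m^2),L\}$. Its Lipschitz constant is tight for fixed $m$ and $L$. Therefore

$$
E'[\psi_L(M')\mid\mathcal D]-E_0[\psi_L(M)\mid\mathcal D]\overset{P_0}{\longrightarrow}0 . \tag{B.6}
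$$

*Step 4: Proof of (2).* Let $m=m_n\to\infty$ slowly enough that $\|h_m\|_\infty=o(\sqrt n)$, that $\rho_{n,m}=o_P(1)$, and that the following remain valid: (RC5) at $(a,h_m)$, (B.5) at $h_m$, and (B.6) for every integer $L$.

Put $\Xi'=dQ_{\theta_n}/dP'$ and $\Xi^0=dQ_0/dP_0$. By Step 2 and Lemma B.1, these are uniformly integrable under $P'$ and $P_0$, respectively. By Lemma B.2 and (B.5),

$$
\log\Xi'=\kappa_{n,m}+\tfrac12\|M'\|_m^2+o_{P'}(1),\qquad
\log\Xi^0=\kappa_{n,m}+\tfrac12\|M\|_m^2+o_{P_0}(1).
$$

Hence $E'|\Xi'-\psi_L(M')|\le E'(\Xi'-L)_++o(1)$, and the same holds for $\Xi^0$. The laws of $\mathcal D$ under $P'$ and $P_0$ remain mutually contiguous, since $\mathcal I(a,h_m)$ is bounded. Letting $L\to\infty$ in (B.6) gives

$$
E'[\Xi'\mid\mathcal D]=E_0[\Xi^0\mid\mathcal D]+o_{P_0}(1).
$$

The right side is bounded away from zero in probability, because $P_0\triangleleft Q_0$. Finally, by (B.1),

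$$
\Lambda_n(a)=\frac{E'[\Xi'\mid\mathcal D]}{E_0[\Xi^0\mid\mathcal D]}\cdot\frac{dP'}{dP_0}(\mathcal D)=\exp\{a^\top\Delta_n-\tfrac12a^\top Ia+o_P(1)\}.
$$

*Step 5: Completion.* Suppose that $a^\top Ia=0$ for some $a\ne0$. Then $\Lambda_n(ra)\to1$ in $Q_0$-probability for every fixed $r$. So for some $r_n\to\infty$, the laws of $\mathcal D$ under $Q_{\theta_0+r_na/\sqrt n}$ and $Q_0$ merge in total variation.

The tests of Lemma B.3 then reject with $Q_0$-probability tending to one, and with $P_0$-probability tending to zero. This contradicts $P_0\triangleleft Q_0$. Hence $I$ is positive definite.

Let $\Lambda_n^*(a)=\exp(a^\top\Delta_n-\frac12a^\top Ia)$. The ratio $\Lambda_n(a)$ has $Q_0$-mean one. It is uniformly integrable, because $Q_{\theta_n}\triangleleft P_{\theta_n}\triangleleft P_0\triangleleft Q_0$ for the laws of $\mathcal D$. Therefore, for each $a$ and $L$,

$$
E_{Q_0}\big[1\{|\Delta_n|\le L\}\,|\Lambda_n(a)-\Lambda_n^*(a)|\big]\to0 .
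$$

These expectations are bounded for $a$ in compact sets. By dominated convergence and contiguity, $\int|\Lambda_n-\Lambda_n^*|\,da\to0$ in probability on every ball. Combining this with (B.4) and the assumptions on the prior proves (ii). ∎

### B.7 Proof of Theorem 3.4

Let $b=(b_c)$ be the vector of the $n/2$ pair frailties. In (i), put $\mathcal L=\binom{n-1}{k-1}^{-1}\mathcal L_k$ and $\lambda=\binom{n-1}{k-1}\eta$. In (ii), put $\mathcal L=-\log L_{\rm PL}$ and $\lambda=\eta$. The posterior density is proportional to $e^{\Phi}$, where $\Phi(\gamma)=\log E_\gamma e^{-\lambda\mathcal L(b)}$.

It suffices to show that, throughout the support of the prior, $\Phi$ is monotone in one coordinate or increasing along rays. In the first case, two translates of $\mathcal U$ each have at least the mass of $\mathcal U$. In the second, the disjoint set $1.5\,\mathcal U$ has at least $2.25$ times that mass.

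Let $\langle\cdot\rangle$ denote posterior expectation over $b$ given $\gamma$. With sums over the pairs in group $l$, put

$$
A_l(b)=\frac1n\sum_c(\partial_c\mathcal L)^2,\qquad B_l(b)=\frac1n\sum_c\partial_c^2\mathcal L .
$$

The heat equation gives

$$
\frac{\partial\Phi}{\partial(\gamma_l^2)}=\frac{\lambda n}2\big\langle\lambda A_l(b)-B_l(b)\big\rangle. \tag{B.7}
$$

Write $\gamma_c$ for the standard deviation of $b_c$, and put $\rho^2=\langle|b|^2\rangle/n$. Integration by parts and convexity of $\mathcal L$ give

$$
\Big\langle\sum_cb_c^2/\gamma_c^2\Big\rangle=\frac n2-\lambda\langle b^\top\nabla\mathcal L(b)\rangle\le\frac n2-\lambda\langle b\rangle^\top\nabla\mathcal L(0).
$$

With probability tending to one, $|\nabla\mathcal L(0)|\le C\sqrt n$. Hence $\rho\le C(\epsilon+\lambda\epsilon^2)$. The constants here do not depend on $\epsilon$.

*Part (i).* The quantities $A_l(0)$ and $B_l(0)$ are, up to $O(1/n)$, two-sample $V$-statistics of the independent pairs with bounded kernels. They converge in probability to limits that are continuous in $\epsilon$.

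We compute these limits at $\epsilon=0$. The fraction at risk is $y(t)=e^{-t}$ on $[0,1]$ and $y(t)=e^{-t}/2$ on $(1,2]$. Put $\omega(t)=E[J/(1+J)]$, where $J\sim\mathrm{Bin}(k-1,y(t))$.

In one subset with $R$ subjects at risk, the score for $\zeta_i$ is

$$
\int(1-1/R)\,dN_i-\sum_{j\ne i}\int Y_i\,dN_j/R .
$$

Averaging over the other subjects gives $\int\omega\,dM_i$. The second derivative of the subset loss has mean $\int_0^{C_i}\omega e^{-t}dt$, and the mixed derivative of $\mathcal L$ between twins is $O(1/n)$. So the limits are

$$
A_l=\tfrac12\int_0^l\omega^2e^{-t}dt,\qquad B_l=\tfrac12\int_0^l\omega e^{-t}dt .
$$

Since $\omega$ is positive and strictly decreasing, $A_1/B_1>A_2/B_2$. Therefore, for small $\epsilon$ and with probability tending to one,

$$
\max_l|\lambda A_l(0)-B_l(0)|\ge c(1+\lambda)\quad\text{for all }\lambda>0 .
$$

Each subset loss has bounded derivatives of orders one to three. It follows that $\nabla\mathcal L$ is $C$-Lipschitz, and that $A_l$ and $B_l$ are $C/\sqrt n$-Lipschitz. Replacing $b$ by $0$ inside the expectation in (B.7) thus changes it by at most $C(1+\lambda)\rho$. If $\lambda\epsilon^2\le c_1$ for a small constant $c_1$, one partial derivative of $\Phi$ therefore has constant sign.

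Suppose instead that $\lambda\epsilon^2>c_1$. Integration by parts gives $\langle b_c\rangle=-\lambda\gamma_c^2\langle\partial_c\mathcal L\rangle$. Since $|\nabla\mathcal L(0)|\ge c\sqrt n$, we get $\rho\ge\frac14\lambda\epsilon^2(c-C\rho)$. Hence $\rho\ge c_2$ for a constant $c_2>0$. For small $\epsilon$,

$$
\gamma^\top\nabla\Phi=\Big\langle\sum_cb_c^2/\gamma_c^2\Big\rangle-\frac n2\ge n\Big(\frac{c_2^2}{4\epsilon^2}-\frac12\Big)>0 .
$$

*Part (ii).* Constants may now depend on $\eta$, so $\rho\le C\epsilon$. Let $\hat H_b$ be the Breslow estimator at $b$, and let $p_{ce}$ be the share of pair $c$ in the total relative hazard at event $e$. Then

$$
\partial_c\mathcal L=\sum_{i\in c}\{e^{b_c}\hat H_b(T_i)-\delta_i\},\qquad
\partial_c^2\mathcal L=\sum_{i\in c}e^{b_c}\hat H_b(T_i)-\sum_ep_{ce}^2 .
$$

Since $\partial_c\mathcal L\ge-2$, the conditional law of $b_c$ is stochastically smaller than $\mathcal N(2\eta\gamma_c^2,\gamma_c^2)$. So $e^{b_c}$ has bounded posterior moments. By the Cauchy–Schwarz inequality, $n^{-1}\sum_c\langle(e^{b_c}-1)^4\rangle\le C\rho$.

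With probability tending to one, $|R(2)|\ge cn$. Jensen's inequality then gives

$$
\underline S:=\frac1n\sum_{i\in R(2)}w_i\ge c\exp(-C|b|/\sqrt n).
$$

The posterior of $b$ is strongly log-concave, so Gaussian concentration bounds all moments of $1/\underline S$. Also

$$
\|\hat H_b-\hat H_0\|_\infty\le\frac{C}{n\underline S}\sum_c|e^{b_c}-1|,\qquad
\sum_{c,e}p_{ce}^2\le\frac{C}{n\underline S^2}\sum_ce^{2b_c}.
$$

By Hölder's inequality, $\langle A_1(b)\rangle$ and $\langle B_1(b)\rangle$ differ from $A_1(0)$ and $B_1(0)$ by $O(\epsilon^{1/4}+1/n)$.

The Nelson–Aalen estimator $\hat H_0$ converges uniformly to a limit that tends to $t$ as $\epsilon\to0$. So both $A_1(0)$ and $B_1(0)$ tend to $(1-e^{-1})/2$ as $n\to\infty$ and then $\epsilon\to0$. By (B.7), $\partial\Phi/\partial\gamma_1$ has the sign of $\eta-1$ throughout the support. ∎

### B.8 Proof of Proposition 4.1

*Step 1: Conditions (RC1)–(RC3).* The moment bounds are immediate.

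In (S), the $f_A$ split into boundedly many families of independent variables. Condition (RC2) then follows from the Marcinkiewicz–Zygmund inequality. In (G), it follows from the Gaussian inequality $\|f-Ef\|_{L^r}\le C_r\|\nabla f\|_{L^r}$ (Pisier, 1986), because $Z_\gamma$ has operator norm at most $K$.

Condition (RC3) follows by differentiating $E_\theta f$ and applying the Cauchy–Schwarz inequality.

*Step 2: Reduction to a conditional central limit theorem.* As in Le Cam and Yang (1988), we start from the complete data. These are $(b,\mathcal D)$ in (S) and $(U,\mathcal D)$ in (G).

Fix $(a,h)$. Let $\chi_i$ be the derivative of $\zeta_i$ in the direction $a$, with the latent variables held fixed. Put

$$
F=n^{-1/2}\sum_i\int(\chi_i+h)\,dM_i .
$$

In (S), add to $F$ the score of the frailty densities in the direction $a$, divided by $\sqrt n$.

Taylor expansion shows that the complete-data log-likelihood ratio is $F-\frac12\operatorname{Var}F+o_P(1)$. The quadratic term concentrates by independence in (S), and by conditional independence and the Gaussian Poincaré inequality in (G). Lindeberg's theorem, applied conditionally on $U$ in (G), shows that $F$ is asymptotically normal. By Le Cam's first lemma, the ratio is uniformly integrable.

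Put $\bar F=E[F\mid\mathcal D]$ and $\sigma_n^2=E(F-\bar F)^2$. We claim that, for every real $u$,

$$
E[e^{iu(F-\bar F)}\mid\mathcal D]-e^{-u^2\sigma_n^2/2}\overset{P}{\longrightarrow}0 . \tag{B.8}
$$

Given (B.8), truncation and uniform integrability show that the likelihood ratio of $\mathcal D$ is $\exp(\bar F-\frac12\operatorname{Var}\bar F)+o_P(1)$. Also $Ee^{iuF}=e^{-u^2\sigma_n^2/2}Ee^{iu\bar F}+o(1)$, so $\bar F$ is asymptotically normal.

A diagonal argument gives a subsequence along which the quadratic forms $\operatorname{Var}\bar F$ converge. This is (RC5) with $\mathsf Z_n=\bar F$.

In (S), the clusters remain independent given $\mathcal D$, and their scores have uniformly integrable squares. So (B.8) follows from Lindeberg's theorem and the weak law of large numbers. It remains to treat (G).

*Step 3: A covariance representation.* The approach follows that of Naddaf and Spencer (1997) for lattice fields. Write $Z=Z_{\gamma_0}$. Given $\mathcal D$, the vector $U$ has density proportional to $e^{-V}$, where

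$$
V(u)=\tfrac12|u|^2+\sum_i\{T_iw_i(u)-\delta_i\zeta_i(u)\}.
$$

The Hessian of $V$ is $\mathrm{Id}+Z^\top D(u)Z$, with $D(u)=\operatorname{diag}(T_iw_i(u))$.

Let $U_t$ solve $dU_t=-\nabla V(U_t)\,dt+\sqrt2\,dB_t$ with $U_0=U$, where $B$ is an independent Brownian motion. Then $(U_t,\mathcal D)$ has the law of $(U,\mathcal D)$. Since $T_iw_i(U)\le E_i$, each $D_{ii}(U_t)$ is stochastically smaller than a standard exponential variable.

Let $\dot Z$ be the derivative of $Z_\gamma$ in the direction $a$. With products taken coordinatewise,

$$
f(u):=\sqrt n\,\nabla_uF=\dot Z^\top(\delta-Tw)-Z^\top\Big\{w\Big(\chi T+\int_0^Th\Big)\Big\}.
$$

Let $v_t$ solve $\dot v_t=-\nabla^2V(U_t)v_t$ with $v_0=f(U)$. Then $|v_t|\le e^{-t}|v_0|$.

The Helffer–Sjöstrand (1994) covariance representation for strongly convex potentials gives, for $C^1$ functions $\phi$ with bounded derivative,

$$
E[(F-\bar F)\phi(F)\mid\mathcal D]=E[\phi'(F)\Gamma\mid\mathcal D],\qquad
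\Gamma=\int_0^\infty n^{-1}f(U_t)^\top v_t\,dt .
$$

In particular, $E\Gamma=\sigma_n^2$. The conditional characteristic function $\psi$ of $F-\bar F$ therefore satisfies

$$
|\psi'(u)+u\sigma_n^2\psi(u)|\le|u|\,E\big[|\Gamma-E\Gamma|\,\big|\,\mathcal D\big].
$$

So (B.8) holds if $E|\Gamma-E\Gamma|\to0$. The integrand of $\Gamma$ has $L^1$ norm at most $Ce^{-t}$. It thus suffices to show that it concentrates for each fixed $t$.

*Step 4: Concentration.* All variables are functions of the $O(n)$ independent inputs $E_i$ and $(U_j,B_j)$, where $j$ now indexes coordinates. For a random vector $x$, put $\|x\|_r=(n^{-1}E\sum_j|x_j|^r)^{1/r}$.

Call a sequence of random vectors *stable* if its entries are uniformly bounded and changing one input moves it by at most a constant in $\ell^1$. Call it *approximable* if it is a limit of stable sequences in the seminorm $\limsup_n\|\cdot\|_2$. We use three facts.

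1. Approximability is preserved by linear combinations, by limits, and by deterministic matrices with bounded absolute row and column sums.
2. Let $y_j=\phi_j(x_j^1,\dots,x_j^k)$, where the $x^l$ are approximable and the $\phi_j$ are uniformly bounded and Lipschitz on bounded sets. If $\|y\|_4$ is bounded, then $y$ is approximable. To see this, multiply $\phi_j$ by a Lipschitz cutoff and use Hölder's inequality.
3. If $x$ and $y$ are approximable, then $n^{-1}(x^\top y-Ex^\top y)\to0$ in $L^1$. For stable sequences this is the Efron–Stein inequality, and the general case follows by approximation.

The vectors $U$, $E$ and $B_t$ are approximable by truncation, and so are $w$ and $T$. So is $\delta_i=1\{E_i\le C_iw_i\}$, since $E_i$ has a bounded conditional density and the indicator can be replaced by a Lipschitz function.

Define the convex potential $V_L$ by replacing $T_iw_i$ with $\min(T_iw_i,L)$ in $\nabla V$. Let $U_t^L$ be the corresponding diffusion, with the same starting point and noise. Monotonicity of $\nabla V_L$ gives

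$$
\frac{d}{dt}|U_t-U_t^L|\le|\nabla V(U_t)-\nabla V_L(U_t)| .
$$

By the exponential tail of $D_{ii}$, we get $\|U_t-U_t^L\|_2\le Cte^{-L/2}$.

The drift $\nabla V_L$ is Lipschitz uniformly in $n$. Euler's scheme therefore converges to $U_t^L$ in $\|\cdot\|_2$ uniformly in $n$, and its iterates are approximable. Hence $U_t$ and $f(U_t)$ are approximable.

Finally, suppose that $v_{t_0}$ is approximable, and let $0\le t-t_0\le1/(4K^2)$. The flow of $v$ is a contraction, so we may assume that $v_{t_0}$ is stable. Let $v^L$ solve the same equation from time $t_0$, with $D$ replaced by $D^L=\min(D,L)$. The row and column bounds give $\max_j|v^L_{t,j}|\le Ce^{K^2L(t-t_0)}$. Positivity of the Hessian gives

$$
\frac d{dt}|v_t-v_t^L|\le|Z^\top(D-D^L)Zv_t^L| .
$$

Therefore

$$
\|v_t-v_t^L\|_2\le Ce^{K^2L(t-t_0)}e^{-L/2}\le Ce^{-L/4}.
$$

The diagonal of $D^L$ is bounded and Lipschitz in $u$, and $\|U_t-U_{t'}\|_2\le C|t-t'|^{1/2}$ for $|t-t'|\le1$. So $v_t^L$ is also the uniform limit of its Euler scheme, and it is approximable.

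Iterating over intervals of length $1/(4K^2)$ shows that $v_t$ is approximable for every $t$. Fact 3, applied to $f(U_t)$ and $v_t$, completes the proof. ∎

### B.9 Proof of Proposition 4.2

Let $\mathcal A$ consist of the pairs and their members. For one pair, put $\mu_i=\log\lambda+X_i^\top\beta$, and consider the map

$$
(\mu_i,\mu_j,\gamma)\mapsto(m_{\{i\}},m_{\{j\}},m_{\{i,j\}}).
$$

For each $\gamma$, the first two outputs determine $\mu_i$ and $\mu_j$ smoothly. We show that, with these two outputs held fixed, the third has a nonzero derivative in $\gamma$.

For gamma frailties, put $x=m_{\{i\}}^{-\gamma}$ and $y=m_{\{j\}}^{-\gamma}$. Then $\log m_{\{i,j\}}=-\gamma^{-1}\log(x+y-1)$. Its derivative has the sign of

$$
(x+y-1)\log(x+y-1)-x\log x-y\log y ,
$$

which is positive by strict convexity of $t\log t$.

For Gaussian frailties, write $b_i=\gamma\sigma_i\xi_i$ with $\xi_i$ standard normal. Let $f_i(\xi)=\exp(-e^{\mu_i+\gamma\sigma_i\xi})$. With $m_{\{i\}}$ fixed, the derivative $\dot f_i$ in $\gamma$ has mean zero and changes sign exactly once, from positive to negative. The function $E[f_j(\xi_j)\mid\xi_i]$ is strictly decreasing if the correlation is positive, and strictly increasing if it is negative. So $E[\dot f_if_j]$ and $E[f_i\dot f_j]$ both have the sign of the correlation.

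In both cases the map is injective with a nonsingular Jacobian. The covariance matrices of the pairs range over a compact set on which the correlation does not vanish. Hence, for $\log\lambda$ in a compact interval, each pair contributes at least

$$
c\{(\mu_i-\mu_{i0})^2+(\mu_j-\mu_{j0})^2+(\gamma-\gamma_0)^2\}
$$

to the sum in (RC4), where the subscript $0$ refers to $(\theta_0,t_*)$. Summing over the pairs and using the Gram matrix condition gives the required bound.

If $|\log\lambda|$ is sufficiently large, every $m_{\{i\}}$ differs from its true value by at least a constant. The bound then holds because $\Theta$ is compact. ∎
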